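\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hQ}{\widehat{Q}^*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of Near-Optimal Sample Complexity for\\
Recursive Entropic Risk Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sample complexity bounds of Bahrami, Mortensen and Talebi for discounted Markov decision processes under recursive entropic risk with a generative model. The entropic risk is a Lipschitz function of an angle whose empirical version has Gaussian tails. This yields a one-term deviation bound for every sample size and both signs of the risk parameter, and value learning follows in two lines. A leave-one-out comparison shows that the empirical optimal Q-value obeys the same deviation bound. That single step replaces the two earlier arguments for policy learning and removes their factor $\min\{S,(1-\gamma)^{-2}\}$. One of the two explicit policy thresholds in the earlier work is incorrect for small discount factors $\gamma$. We recover it as printed for $\gamma\ge1/5$, and in corrected form for all $\gamma$.
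\end{abstract}

\section{Introduction}

An agent in reinforcement learning (RL) that maximizes expected return is indifferent to how widely that return varies. A classical way to express a preference about this variation is the entropic risk measure (ERM) \citep{howard}, whose parameter $\beta$ is positive for a risk-averse agent and negative for a risk-seeking one. Applying ERM \emph{recursively}, once per transition, gives an objective that still satisfies Bellman equations.

We consider this objective in a Markov decision process (MDP) with $S$ states, $A$ actions and discount factor $\gamma$, whose transitions can be sampled at any state-action pair. The question is how many samples suffice to estimate the optimal Q-value within $\varepsilon$ (\emph{value learning}) or to find an $\varepsilon$-optimal policy (\emph{policy learning}). For the plug-in algorithm MB-RS-QVI of \citet{mt}, \citet{bmt} obtained the respective bounds
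\begin{equation}\label{eq:rates}
\widetilde{\mathcal O}\bigg(\frac{SAH^2e^{|\beta|H}}{\varepsilon^2\beta^2}\bigg)
\qquad\text{and}\qquad
\widetilde{\mathcal O}\bigg(\frac{SAH^2e^{|\beta|H}}{\varepsilon^2\beta^2}\min\{S,H^2\}\bigg),
\end{equation}
where $H=1/(1-\gamma)$ and the tilde hides logarithms. The exponential factor matches the known lower bounds.

Our contribution is a simpler proof of these results. The main difficulty is that ERM is the logarithm of a mean that may be exponentially small. The earlier proof estimates the mean and then linearizes the logarithm, which requires a variance bound and a minimum sample size. We instead rescale the mean to $[0,1]$ and write it as $\sin^2\theta$. ERM is \emph{globally} Lipschitz in $\theta$, so no linearization is needed. Policy learning then comes from applying the resulting inequality to the empirical optimal Q-value in place of the true one.

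The only probabilistic tool is Chernoff's bound, whose proof is included. The argument also gives stronger statements, as Table~\ref{tab} shows.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Problem & \citet{bmt} & This paper\\ \hline
Value learning & maximum of $32\,T_0$ and two further terms & $4\,T_0$ [Thm.~\ref{thm:value}]\\ \hline
Policy learning & $\widetilde{\mathcal O}\big(T_0\min\{S,H^2\}\big)$ for small $\varepsilon$ & $8\,T_0$ [Thm.~\ref{thm:policy}]\\ \hline
\end{tabular}
\caption{Sufficient numbers of samples. The quantity $T_0$, defined in \eqref{eq:T0}, obeys the first bound in \eqref{eq:rates}.}
\label{tab}
\end{table}

\section{Related Work}

\paragraph{Risk-neutral discounted RL.}
With a generative model, the minimax rate is $SAH^3/\varepsilon^2$ up to logarithms \citep{azar}. To handle the dependence between the empirical optimal value and the samples, \citet{aky} introduced a leave-one-out construction with absorbing states and a covering argument. \citet{zc} replaced the covering by \emph{Bellman residual bracketing}, which uses the monotonicity of a scalar residual to reduce the analysis to two endpoints. Our Lemma~\ref{lem:loo} is a version of their idea. We phrase it as a comparison of fixed points, so that it applies to a nonlinear risk measure.

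\paragraph{Risk-sensitive RL.}
\citet{bj} survey dynamic programming with recursive risk. For discounted ERM, \citet{mt} proved upper bounds containing $e^{2|\beta|H}$ and lower bounds containing $e^{|\beta|H}$. The work closest to ours, \citet{bmt}, closed this exponential gap with the Bernstein and Bhatia--Davis inequalities. The same variance estimate appears in the finite-horizon analysis of \citet{ev}. Related work treats offline data, again with a Bernstein-type bound \citep{offline}, and optimized certainty equivalents \citep{oce}.

\paragraph{Variance stabilization.}
The ingredients of Lemma~\ref{lem:conc} are classical. The map $p\mapsto\arcsin\sqrt p$ stabilizes the binomial variance; see, e.g., \citet{anscombe}. \citet{okamoto} proved Gaussian tail bounds for the square root of a binomial proportion. Our step \eqref{eq:cos} is the standard comparison of relative entropy with the coefficient of \citet{bhat}. What we add is that the Lipschitz constant of ERM in the angle gives exactly the dependence on $\beta$ that the theorems require.

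\section{Background}

\paragraph{Notations.}
We write $\|\cdot\|$ for the max-norm and $H:=1/(1-\gamma)$. Inequalities between functions hold pointwise, and a scalar also denotes the corresponding constant function.

\subsection{Entropic Risk Preferences}

Fix $\beta\ne0$. The ERM of a bounded random variable $X$ is $\rho(X):=-\beta^{-1}\log\E[e^{-\beta X}]$. For either sign of $\beta$ and any constant $c$, the definition gives
\begin{equation}\label{eq:rho}
X\le X'+c\quad\Longrightarrow\quad\rho(X)\le\rho(X')+c.
\end{equation}

\subsection{Discounted Markov Decision Processes with Entropic Risk}

The MDP has finite state and action sets $\cS$ and $\cA$, a discount factor $\gamma\in(0,1)$, and, for each pair $z=(s,a)$, a known reward $R(z)\in[0,1]$ and an unknown next-state distribution $P_z$. For $v:\cS\to\R$, let $\rho_z(v)$ be the ERM of $v(s')$ with $s'\sim P_z$. For $f:\cS\times\cA\to\R$ and a policy $\pi:\cS\to\cA$, set
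\[
(\cT f)(z):=R(z)+\gamma\rho_z\big(\max_af(\cdot,a)\big),\qquad
(\cT^\pi f)(z):=R(z)+\gamma\rho_z\big(f(\cdot,\pi(\cdot))\big).
\]
The Q-values $Q^*$ and $Q^\pi$ are the fixed points of these operators \citep{bj,mt}. The state values are $V^*(s)=\max_aQ^*(s,a)$ and $V^\pi(s)=Q^\pi(s,\pi(s))$, and $V^\pi\le V^*$.

We recall the standard consequences of the conditions of \citet{blackwell}. By \eqref{eq:rho}, each operator $F\in\{\cT,\cT^\pi\}$ satisfies
\begin{equation}\label{eq:B}
f\le f'+c\quad\Longrightarrow\quad Ff\le Ff'+\gamma c\qquad(c\ge0).
\end{equation}
Any $F$ with this property is a monotone $\gamma$-contraction, and its unique fixed point $f^\circ$ satisfies
\begin{gather}
\|f-f^\circ\|\le H\|f-Ff\|,\label{eq:res}\\
Ff\le f\ \Longrightarrow\ f^\circ\le Ff,
\qquad\qquad
Ff\ge f\ \Longrightarrow\ f^\circ\ge Ff.\label{eq:comp}
\end{gather}
Indeed, \eqref{eq:res} rearranges $\|f-f^\circ\|\le\|f-Ff\|+\gamma\|f-f^\circ\|$, and in \eqref{eq:comp} the iterates $F^jf$ converge monotonically to $f^\circ$. Taking $f=0$ and $f=H$ in \eqref{eq:comp} gives $0\le Q^*\le H$.

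\paragraph{Learning Performance.}
Given $\varepsilon>0$ and $\delta\in(0,1)$, the learner must return either $Q$ with $\|Q^*-Q\|\le\varepsilon$ or $\pi$ with $\|V^*-V^\pi\|\le\varepsilon$, failing with probability at most $\delta$. Its cost is the number $T$ of sampled transitions.

\section{Model-Based ERM Q-Value Iteration}

MB-RS-QVI \citep{mt} draws $N$ next states from each $P_z$, all independently, so that $T=NSA$. Let $\widehat\rho_z$ and $\hT$ be defined like $\rho_z$ and $\cT$, with the empirical distributions in place of the $P_z$. The algorithm computes
\[
Q_0=0,\qquad Q_{j+1}=\hT Q_j\quad(0\le j<k),\qquad
\pi_k(s)\in\operatorname*{arg\,max}_aQ_k(s,a),
\]
and returns $Q_k$ and $\pi_k$. The operator $\hT$ also satisfies \eqref{eq:B}, and its fixed point $\hQ$ obeys $0\le\hQ\le H$. Applying \eqref{eq:B} to these inequalities $k$ times gives
\begin{equation}\label{eq:iter}
Q_k\le\hQ\le Q_k+\gamma^kH.
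\end{equation}

\section{Sample Complexity Analysis of MB-RS-QVI}

Both theorems hold for every MDP as above and all $\beta\ne0$, $\varepsilon>0$ and $\delta\in(0,1)$. Define
\begin{equation}\label{eq:T0}
\sigma:=\frac{e^{\beta H/2}-e^{-\beta H/2}}{\beta}>0,
\qquad
T_0:=\frac{SA\gamma^2H^2\sigma^2}{\varepsilon^2}\log\frac{2SA}{\delta}.
\end{equation}
Note that $\beta^2\sigma^2=(e^{|\beta|H}-1)(1-e^{-|\beta|H})\le e^{|\beta|H}$.

\begin{theorem}[Value learning]\label{thm:value}
If $T\ge4T_0$ and $\gamma^kH\le\varepsilon/2$, then $\P(\|Q^*-Q_k\|\le\varepsilon)\ge1-\delta$.
\end{theorem}

\begin{theorem}[Policy learning]\label{thm:policy}
If $T\ge8T_0$ and $\gamma^kH^2\le\varepsilon/4$, then $\P(\|V^*-V^{\pi_k}\|\le\varepsilon)\ge1-\delta$.
\end{theorem}

\subsection{Comparison with Existing Bounds}\label{sec:compare}

\paragraph{Recovering the existing upper bounds.}
The rates \eqref{eq:rates} follow immediately, for every $\gamma$. To compare the explicit statements, put $K:=e^{|\beta|H}-1$. Theorems~1 and~2 of \citet{bmt} assume $T\ge T_Q$ and $T\ge\min\{T_1,T_2\}$, respectively, where
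\begin{align*}
T_Q&=SA\log\Big(\frac{2SA}{\delta}\Big)
\max\Big\{8K,\ \frac{32\gamma^2H^2\sigma^2}{\varepsilon^2},\ \frac{16\gamma HK}{3\varepsilon|\beta|}\Big\},\\
T_1&=SA\log\Big(\frac{4SA\cdot A^S}{\delta}\Big)
\max\Big\{8K,\ \frac{72\gamma^2H^2\sigma^2}{\varepsilon^2},\ \frac{8\gamma HK}{\varepsilon|\beta|}\Big\},\\
T_2&=SA\log\Big(\frac{4SA}{\delta}\Big)
\max\Big\{8K,\ \frac{128\gamma^4H^4\sigma^2}{\varepsilon^2},\ \frac{32\gamma^2H^2K}{3\varepsilon|\beta|}\Big\}.
\end{align*}
Their proofs take $k$ with $\gamma^kH<\varepsilon/2$ and $\gamma^kH^2<\varepsilon/6$, respectively, which meets our conditions. The middle terms alone give
\[
T_Q\ge32\,T_0,\qquad T_1\ge72\,T_0,\qquad T_2\ge128\,\gamma^2H^2\,T_0.
\]
Hence $T_Q$ and $T_1$ suffice for every $\gamma$, and $T_2$ suffices when $\gamma H\ge1/4$, that is, when $\gamma\ge1/5$. Some restriction on $\gamma$ is unavoidable, since Appendix~\ref{app:counter} shows that the claim for $T_2$ is false for small $\gamma$. If $\gamma^4$ is corrected to $\gamma^2$, then $T_2\ge128\,T_0$, and Theorem~\ref{thm:policy} proves the claim for every $\gamma$.

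\paragraph{Comparison of the proofs.}
For value learning, \citet{bmt} apply Bernstein's inequality, bound the variance by the Bhatia--Davis inequality, and maximize the relative variance. They then show that the empirical mean has relative error at most $1/2$, linearize the logarithm, and treat negative $\beta$ by a shift. Lemma~\ref{lem:conc} replaces this whole chain, and the first and third terms of $T_Q$ never arise. For policy learning, they combine a union bound over all policies with a second argument based on a greedy-policy lemma of \citet{mt}. Lemma~\ref{lem:loo} makes both unnecessary.

\paragraph{Comparison with the lower bounds.}
The lower bounds of \citet{mt} have order $SA\gamma^2e^{|\beta|H}/(\varepsilon^2\beta^2)$, up to logarithms. Both of our bounds are within a factor $\widetilde{\mathcal O}(H^2)$ of this expression.

\begin{remark}[Risk-neutral limit]
As $\beta\to0$ we have $\sigma\to H$, so both bounds become $\mathcal O(SAH^4\varepsilon^{-2}\log(2SA/\delta))$. This is one factor of $H$ above the minimax rate.
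\end{remark}

\section{Proofs: Sample Complexity Upper Bounds}

Both theorems rest on the following deviation bound.

\begin{lemma}\label{lem:conc}
Let $f:\cS\times\cA\to[0,H]$ be deterministic. For every pair $z$, every $t>0$ and either choice of sign,
\begin{equation}\label{eq:tail}
\P\big(\pm(\hT f-\cT f)(z)>\gamma t\big)\le e^{-Nt^2/\sigma^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v=\max_af(\cdot,a)$ and $b=e^{-\beta H}$, and let $s_1',\dots,s_N'$ be the samples at $z$. Each $e^{-\beta v(s_i')}$ lies between $1$ and $b$, so it equals $(1-Y_i)+bY_i$ for i.i.d.\ variables $Y_i\in[0,1]$. Write their expectation as $p=\sin^2\theta$ and their average as $\overline Y=\sin^2\widehat\theta$, with $\theta,\widehat\theta\in[0,\pi/2]$. Then
\[
\rho_z(v)=g(\theta),\qquad\widehat\rho_z(v)=g(\widehat\theta),
\qquad\text{where}\quad g(x):=-\frac1\beta\log(\cos^2x+b\sin^2x).
\]
Since $(1-b)/\beta>0$ and $\cos^2x+b\sin^2x\ge2\sqrt b\,\sin x\cos x$, we have on $[0,\pi/2]$
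\[
0\le g'(x)=\frac{1-b}{\beta}\cdot\frac{2\sin x\cos x}{\cos^2x+b\sin^2x}
\le\frac{1-b}{\beta\sqrt b}=\sigma.
\]
The event in \eqref{eq:tail} is $\pm(g(\widehat\theta)-g(\theta))>t$, so it implies $\pm(\widehat\theta-\theta)>u:=t/\sigma$.

This has probability zero unless both $\theta$ and $\theta\pm u$ lie in $(0,\pi/2)$. In that case it says that $\pm(\overline Y-q)>0$, where $q=\sin^2(\theta\pm u)$. By Chernoff's bound (Lemma~\ref{lem:chernoff}) and the AM--GM inequality with weights $q$ and $1-q$, its probability is at most
\begin{equation}\label{eq:cos}
\bigg[\Big(\sqrt{\tfrac pq}\Big)^{q}\Big(\sqrt{\tfrac{1-p}{1-q}}\Big)^{1-q}\bigg]^{2N}
\le\Big[\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big]^{2N}=(\cos u)^{2N}.
\end{equation}
Finally $\cos u\le e^{-u^2/2}$, because $(\log\cos x)'=-\tan x\le-x$ on $[0,\pi/2)$.
\end{proof}

Take $t=\sigma\sqrt{\log(2SA/\delta)/N}$ and sum \eqref{eq:tail} over all pairs and both signs. With probability at least $1-\delta$,
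\begin{equation}\label{eq:event}
H\,\|\hT f-\cT f\|\le\eta,\qquad\text{where}\quad\eta:=\gamma Ht=\varepsilon\sqrt{T_0/T}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:value}}

\begin{proof}
Use \eqref{eq:event} with $f=Q^*=\cT Q^*$. By \eqref{eq:res} for $F=\hT$, it gives $\|Q^*-\hQ\|\le\eta\le\varepsilon/2$. By \eqref{eq:iter}, $\|\hQ-Q_k\|\le\gamma^kH\le\varepsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:policy}}

We exchange the roles of $Q^*$ and $\hQ$. The next lemma, a form of the bracketing idea of \citet{zc}, allows this even though $\hQ$ depends on the samples.

\begin{lemma}\label{lem:loo}
The bound \eqref{eq:tail} also holds for $f=\hQ$.
\end{lemma}

\begin{proof}
Take the plus sign, so that the event is $E=\{\hQ(z)>(\cT\hQ)(z)+\gamma t\}$. Let $G$ be the operator that agrees with $\hT$ at every pair other than $z$ and has
\[
(Gf)(z):=(\cT f)(z)+\gamma t.
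\]
It satisfies \eqref{eq:B}, and its fixed point $U$ does not depend on the samples at $z$. Since $G0\ge0$, we have $U\ge0$ by \eqref{eq:comp}.

On $E$ we have $G\hQ\le\hQ$, strictly at $z$. By \eqref{eq:comp}, $U\le\hQ\le H$ and $U(z)<\hQ(z)$. So $\hT U\le U$ is impossible, as \eqref{eq:comp} would then give $\hQ\le U$. But $\hT U=U$ away from $z$, and therefore $(\hT U)(z)>U(z)=(\cT U)(z)+\gamma t$. We have shown that
\[
E\subseteq\{0\le U\le H\}\cap\{(\hT U-\cT U)(z)>\gamma t\}.
\]
Condition on the samples at all other pairs, which fixes $U$. The right-hand side is then either empty or, by Lemma~\ref{lem:conc}, of probability at most $e^{-Nt^2/\sigma^2}$.

For the minus sign, define $G$ with $-\gamma t$. Now $G(H)\le H$ gives $U\le H$. On the corresponding event, the reversed comparisons give $U\ge\hQ\ge0$ and $(\hT U-\cT U)(z)<-\gamma t$, and we conclude in the same way.
\end{proof}

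\begin{proof}[Proof of Theorem~\ref{thm:policy}]
By Lemma~\ref{lem:loo}, \eqref{eq:event} holds for $f=\hQ$ with probability at least $1-\delta$. It reads $H\|\hQ-\cT\hQ\|\le\eta$. Since $\pi:=\pi_k$ is greedy for $Q_k$, \eqref{eq:iter} gives
\[
0\le\max_a\hQ(s,a)-\hQ(s,\pi(s))\le\gamma^kH\qquad\text{for all }s,
\]
and so $\|\cT\hQ-\cT^\pi\hQ\|\le\gamma^{k+1}H$ by \eqref{eq:rho}. Applying \eqref{eq:res} to $\cT$ and to $\cT^\pi$ yields
\[
\|\hQ-Q^*\|\le\eta,\qquad\|\hQ-Q^\pi\|\le\eta+\gamma^{k+1}H^2.
\]
Add the three displayed bounds and use $1+\gamma H=H$. For every $s$,
\[
0\le V^*(s)-V^\pi(s)\le2\eta+\gamma^kH^2\le\frac{\varepsilon}{\sqrt2}+\frac{\varepsilon}{4}<\varepsilon.\qedhere
\]
\end{proof}

\section{Conclusions}

The guarantees for MB-RS-QVI follow from one deviation inequality, applied at $Q^*$ for value learning and at $\hQ$ for policy learning. The two sample bounds now differ only by a factor of two. We have not closed the polynomial gap in $H$. Doing so would presumably require tracking how variance accumulates over time, which the max-norm estimate \eqref{eq:res} ignores.

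\appendix

\section{Supporting Lemma}

\begin{lemma}[Chernoff's bound; {\citealp[Theorem~1]{hoeffding}}]\label{lem:chernoff}
Let $\overline Y$ be the average of $N$ i.i.d.\ variables in $[0,1]$ with mean $p\in(0,1)$, and let $q\in(0,1)$. Then $\P(\overline Y\ge q)$ if $q>p$, and $\P(\overline Y\le q)$ if $q<p$, is at most
\[
\bigg[\Big(\frac pq\Big)^q\Big(\frac{1-p}{1-q}\Big)^{1-q}\bigg]^N.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\log\frac{q(1-p)}{p(1-q)}$, which has the sign of $q-p$. In both cases the event is $e^{N\lambda(\overline Y-q)}\ge1$. By Markov's inequality and the convexity bound $e^{\lambda y}\le1-y+ye^\lambda$ on $[0,1]$, its probability is at most $[e^{-\lambda q}(1-p+pe^\lambda)]^N$. Substituting $\lambda$ gives the claim.
\end{proof}

\section{The Threshold $T_2$ for Small Discount Factors}\label{app:counter}

This appendix is not used in the proofs. It shows that the threshold $T_2$ of Section~\ref{sec:compare} cannot be sufficient for all $\gamma$.

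Fix $\beta\ne0$ and take $S=3$, $A=2$, $\delta=1/4$ and $\varepsilon=\gamma^2$. Then $T_2$ is bounded uniformly over $\gamma\le1/2$. Fix an integer $N$ with $6N\ge T_2$ for all such $\gamma$, and put $p=1/(2N)$.

Let the states $s_+$ and $s_-$ be absorbing under both actions, with rewards $1$ and $0$, respectively. At the third state $s_0$, action $1$ pays $0$ and leads to $s_+$ with probability $p$ and to $s_-$ otherwise. Action $2$ pays $\gamma^2$ and leads to $s_-$. Since $V^*(s_+)\ge1$,
\[
V^*(s_0)\ge c\gamma,\qquad\text{where}\quad c:=-\beta^{-1}\log(1-p+pe^{-\beta})>0,
\]
and $c$ does not depend on $\gamma$.

With probability $(1-p)^N\ge1/2>\delta$, no sample at $(s_0,1)$ equals $s_+$. In that case $Q_k(s_0,1)=0<\gamma^2=Q_k(s_0,2)$ for every $k\ge1$, so $V^{\pi_k}(s_0)=\gamma^2$. For $\gamma<\min\{1,c\}/2$, the loss is at least $c\gamma-\gamma^2>\varepsilon$.

The surplus factor $\gamma^2$ in $T_2$ comes from the greedy-policy lemma used by \citet{bmt}. That lemma concerns a policy that is greedy under the true transitions, whereas $\pi_k$ is greedy under the empirical ones.

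\end{document}
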